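# Ageing of Hebbian replicators on the line of diverging response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ replicators with Hebbian couplings built from $aN$ random binary traits, $0<a<1/2$. The self-interaction is set to the value at which the integrated response of the fixed-point theory diverges. We determine rigorously how the system evolves on this line, with the limit $N\to\infty$ taken first. For weak noise and weak, fully asymmetric dilution, the correlation function obeys a closed two-time equation on the slow time scale. The fully connected model ages under noise of any strength: after averaging over windows which are a small fraction of the age, its correlation function converges to an explicit function of $t'/t$, with a cusp of exponent $2/3$. In the limit of weak dilution, asymmetric dilution causes ageing even without noise. The correlation lost at large ages is then bounded above and below by multiples of $|1-t'/t|^{4/3}$, for fixed $t'/t$ near one.

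## 1. Introduction

Random replicator models describe large numbers of species whose reproduction rates are coupled by quenched disorder. They go back to Diederich and Opper [1, 2]. In the Hebbian version [3, 4] each of $N$ species carries $P$ binary traits, and similar species compete. Galla [5] studied the dynamics of this model with generating functionals, allowing for noise and for a dilution which retains a fraction $c$ of the links. The Lotka–Volterra counterpart is treated in [6].

The resulting single-species process is non-Markovian. No closed equations for its order parameters are found in [5], and the analysis proceeds by assuming that a fixed point is reached. One way in which this ansatz fails is through a divergence of the integrated response. Writing $P=\alpha cN$ and $2u$ for the self-interaction, this is possible only on the line
$$u=\alpha c^2/2,\qquad \alpha c\le 1/2,$$
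and only for $c=1$ or for fully asymmetric dilution. For $c=1$ the line is a discontinuous phase transition. For $c<1$ it lies inside the non-ergodic phase, and is not pursued in [5].

We ask what the system does *on* this line. The line has a simple meaning: on it the mean interaction matrix is the Hebb matrix with its own diagonal left in place. The noiseless, undiluted system then has a polytope of fixed points, as do resource models with exact trade-offs [7, 8]. The question is how noise and dilution move the community through this polytope.

The answer is that the system ages. Ageing of many-species dynamics has been observed numerically [10, 11]. Arnoulx de Pirey and Bunin [12] computed an ageing function for a modified model with two absorbing values, by a mapping to the neural network of [14], and later analysed the Lotka–Volterra equations [13]. These are the closest earlier results. They rest on the cavity method and on the assumption of stationarity in logarithmic time. Rigorous dynamical results exist for spherical spin glasses [15, 16] and for time averages of noisy replicators at fixed $N$ [9]. We know of no earlier proof of an explicit ageing function for a random replicator or Lotka–Volterra system.

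In this paper we work on the line, with $\alpha c<1/2$, and take $N\to\infty$ before any other limit. We first show that the dynamics closes when noise and fully asymmetric dilution are weak (Theorem 1). We then compute the ageing function of the time-averaged concentrations in the fully connected model, for noise of any strength (Theorem 2). Finally we prove that the closed equation ages whenever dilution is present, and find the exponent of its cusp (Theorem 3). No stationarity assumption is made.

## 2. Model definitions

The concentrations $x_i>0$ evolve according to
$$\frac{d}{dt}\log x_i=-\sum_j\frac{c_{ij}}{c}J_{ij}x_j-\sigma\dot B_i(t)+\lambda(t).\tag{1}$$
The $B_i$ are independent Brownian motions, and $\lambda$ enforces $\sum_ix_i=N$. For $i\ne j$ we have $J_{ij}=N^{-1}\sum_{\mu\le P}\xi_i^\mu\xi_j^\mu$, with independent unbiased traits $\xi_i^\mu=\pm1$. The $c_{ij}\in\{0,1\}$ have mean $c$ and are independent for all ordered pairs, which is the case $\Gamma=0$ of [5]. On the diagonal, $c_{ii}=1$ and $J_{ii}=2u$. Throughout,
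$$P=\lfloor aN\rfloor,\qquad a=\alpha c\in(0,\tfrac12)\text{ fixed},\qquad u=\frac{cP}{2N}.\tag{2}$$

The initial concentrations are proportional to $e^{y_i(0)}$. The $y_i(0)$ are independent copies of a variable $y_0$ with $\mathbb E(e^{y_0}+e^{-by_0})<\infty$ for some $b>0$. This includes equal concentrations and the flat distribution used in [5]. Traits, dilution, noise and initial conditions are independent.

Let $A=\xi/\sqrt N$, an $N\times P$ matrix, and $H=AA^T$. By (2) the interaction matrix is $H+D$, where $D_{ij}=(c_{ij}/c-1)H_{ij}$ for $i\neq j$ and $D_{ii}=0$.

In both $\mathbb R^N$ and $\mathbb R^P$ we write $\langle v,w\rangle=N^{-1}v\cdot w$, $\|v\|^2=\langle v,v\rangle$ and $\|v\|_1=N^{-1}\sum_i|v_i|$. The Euclidean norm is $|v|$, and matrices carry the operator norm. The simplex and the set of *balanced communities* are
$$\Sigma=\{x\ge0:\langle1,x\rangle=1\},\qquad K=\{x\in\Sigma:A^Tx=0\}.$$
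Define
$$\Psi(v)=\log\langle1,e^v\rangle=\max_{x\in\Sigma}\big[\langle x,v\rangle-\langle x,\log x\rangle\big].\tag{3}$$
The maximiser is $\nabla\Psi(v)=e^{v-\Psi(v)}$, and $0\le\langle x,\log x\rangle\le\|x\|^2$ on $\Sigma$. As is usual for couplings of low rank [17], we rewrite (1) as
$$x=\nabla\Psi(y-A\theta),\qquad\theta(t)=\int_0^tm\,dt',\qquad y(t)=y(0)-\sigma B_t-\int_0^tDx\,dt'.\tag{4}$$
Here $m=A^Tx$ is the vector of overlaps with the traits.

"With high probability" (w.h.p.) refers to $N\to\infty$. The letter $L$ denotes constants which may change from line to line. They do not depend on $N$, nor on the parameters $\delta,h,t,\varepsilon$ below. Convergence of empirical laws is meant in the Wasserstein distance $W_2$, in probability.

## 3. Balanced communities

At fixed $y$, equation (4) is a gradient descent for $\theta\mapsto\Psi(y-A\theta)$. In this section we describe the balanced community to which it leads, jointly for two correlated vectors $y$ and $y'$.

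### 3.1. Single-species equations

Let $z$ be a standard Gaussian variable. Define $\Delta<0$ by $\mathbb P(z>-\Delta)=a$, and put $f_n=\mathbb E(\Delta+z)_+^n$. Integration by parts gives $f_2=a+\Delta f_1$, so we may define $\beta>0$ by
$$\beta^2=1-f_2/a=-\Delta f_1/a.\tag{5}$$
Let $\omega(Z)>0$ solve $\omega+\log\omega=Z$. Its derivative $\omega'=\omega/(1+\omega)$ increases from $0$ to $1$.

Let $Y$ be a centred Gaussian variable independent of $y_0$. Put $Z=y_0+Y+\mu+\eta$, with an independent $\eta\sim\mathcal N(0,\tau)$, and choose $\mu$ and $\tau>0$ such that
$$\mathbb E\,\omega'(Z)=a,\qquad\mathbb E\,\omega(Z)^2=a\tau.\tag{6}$$
Such a choice exists. The first equation fixes $\mu$ as a continuous function of $V=\mathbb EY^2+\tau$. As $V\to\infty$ we have $\omega'(\sqrt Vz)\to1_{z>0}$ and $\omega(\sqrt Vz)/\sqrt V\to z_+$. Hence, with $z=(Y+\eta)/\sqrt V$,
$$\mu/\sqrt V\to\Delta,\qquad\omega(Z)/\sqrt V-(\Delta+z)_+\to0\ \text{ in mean square}.\tag{7}$$
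By (5), $\mathbb E\omega(Z)^2-a\tau$ is therefore negative for large $\tau$. It is positive at $\tau=0$, so it has a zero.

For a jointly Gaussian pair $(Y,Y')$, make such a choice for each member. Take $(\eta,\eta')$ jointly Gaussian and independent of $(y_0,Y,Y')$, with
$$\mathbb E\,\eta\eta'=a^{-1}\,\mathbb E\,\omega(Z)\omega(Z').\tag{8}$$
As a function of $\mathbb E\eta\eta'$, the right-hand side maps $[-\sqrt{\tau\tau'},\sqrt{\tau\tau'}]$ into itself. Its derivative is positive and satisfies
$$a^{-1}\mathbb E\,\omega'(Z)\omega'(Z')\le a^{-1}\big(\mathbb E\,\omega'(Z)^2\;\mathbb E\,\omega'(Z')^2\big)^{1/2}<1.$$
It is thus a contraction, and (8) has one solution. We set
$$\mathsf x=\frac{\omega(Z)}{\mathbb E\omega(Z)},\qquad\mathsf x'=\frac{\omega(Z')}{\mathbb E\omega(Z')},\qquad\mathcal F(Y,Y')=\mathbb E\,\mathsf x\mathsf x'.\tag{9}$$
Proposition 2 will show that $\mathcal F$ does not depend on the solution chosen in (6). It is therefore a function of the covariance matrix of $(Y,Y')$.

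### 3.2. Message passing

Following Bayati and Montanari [18], we approximate the minimiser by an iteration whose statistics are known. Let $(y_i,y_i')$ be independent copies of $(y_0+Y,y_0+Y')$, independent of $\xi$. Put $W=\xi/\sqrt P$ and $r^{-1}=0$, give $w^0$ independent $\mathcal N(0,a\tau)$ entries, and iterate
$$r^k=r^{k-1}+W^Tw^k,\qquad\eta^{k+1}=w^k-Wr^k,\qquad w^{k+1}=\omega(y+\mu+\eta^{k+1}).$$
Run the same iteration with primes, from an independent $w'^0$. The Onsager coefficient of $r^{k-1}$ is $\mathbb E\omega'(Z)/a=1$.

We use the state evolution theorem [18], which holds for rectangular sign matrices and Lipschitz nonlinearities by [19, section 2]. It states that the empirical law of the input variables and of any finite number of the $\eta^k,\eta'^k$ converges. In the limit the latter are centred Gaussian, independent of the inputs, with
$$\mathbb E\,\eta^{k+1}\eta^{l+1}=a^{-1}\mathbb E\,w^kw^l,$$
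and likewise for primed and mixed pairs. The required non-singularity of these covariances follows by induction, since each new $w^k$ is strictly increasing in its own Gaussian variable.

By (6), every $\eta^k$ has limiting variance $\tau$. The covariances $\mathbb E\eta^k\eta'^k$ iterate the contraction (8), so they converge to its solution. The covariances $\mathbb E\eta^k\eta^{k+1}$ iterate the same contraction with $Y'=Y$, so they converge to $\tau$. The iteration also gives
$$WW^Tw^{k+1}=(w^{k+1}-w^k)-(\eta^{k+2}-\eta^{k+1}),\qquad\log w^{k+1}=y+\mu+w^k-w^{k+1}-Wr^k.\tag{10}$$
Consequently, as $N\to\infty$ and then $k\to\infty$,
$$\|w^{k+1}-w^k\|\to0,\qquad\|A^Tw^{k}\|\to0.\tag{11}$$

### 3.3. Projection onto the balanced communities

Three standard facts hold w.h.p.:

- $\|A\|\le2$ [20].
- For some $b>0$, $\|A^Td\|\ge\frac12\sqrt a\,\|d\|$ whenever $d$ has at most $bN$ non-zero entries [21].
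- $\|A\theta\|_1\ge\|\theta\|/L$ for all $\theta$ [20, 22].

**Proposition 1.** *W.h.p., for all $d,y,\theta$,*
$$\|d\|\le L(\|A^Td\|+\|d\|_1),\tag{12}$$
$$\Psi(y-A\theta)\ge\|\theta\|/L-L(1+\|y\|).\tag{13}$$
*The minimum $\Phi(y)=\min_\theta\Psi(y-A\theta)$ is attained at a single point $\hat\theta$. It is smooth and convex in $y$, with gradient $\hat x(y)=\nabla\Psi(y-A\hat\theta)\in K$, and*
$$\|\hat x(y)\|\le L,\qquad\|\hat x(y)-\hat x(y')\|\le L\|y-y'\|.\tag{14}$$
*If $x=\nabla\Psi(y-A\theta)$ and $m=A^Tx$, then*
$$\|x-\hat x(y)\|^2\le L(1+\|y\|)(\|m\|+\|m\|^2).\tag{15}$$

*Proof.* Split $d=d'+d''$, where $d'$ keeps the $\lfloor bN\rfloor$ entries of largest modulus. Then $\|d''\|\le L\|d\|_1$ and $\|d'\|\le L(\|A^Td\|+2\|d''\|)$. This is (12).

For (13), take $w=w^k$ from section 3.2, with $Y=0$. Its limiting law is that of $\omega(Z)>0$ for every $k\ge1$. Discarding the few species with very small $w_i$ and using $\|A\theta\|_1\geq\|\theta\|/L$ and $\|A\|\le2$, we find
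$$N^{-1}\sum_iw_i|(A\theta)_i|\ge b'\|\theta\|\quad\text{for all }\theta,$$
with $b'>0$ independent of $k$. By (11) we may fix $k$ with $\|A^Tw\|\le b'/4$. The vector $v_i=w_i(1-\frac12\operatorname{sgn}(A\theta)_i)$ then satisfies $-\langle v,A\theta\rangle\ge b'\|\theta\|/4$. Inserting $v/\langle1,v\rangle$ into (3) gives (13).

By (13) the minimum exists, and $A\theta$ is not a constant vector for any $\theta\ne0$. The Hessian in $\theta$ is therefore positive definite, which gives uniqueness and smoothness. Convexity of $\Phi$ follows from the joint convexity of $\Psi(y-A\theta)$. Stationarity means $\hat x\in K$, so $\|\hat x\|\le L$ by (12), and $|\Phi(y)|\le L(1+\|y\|)$ by (3).

The vector $d=\hat x(y)-\hat x(y')$ is orthogonal to the constants and to the range of $A$. Pinsker's inequality and (12) give
$$\langle d,y-y'\rangle=\langle d,\log\hat x(y)-\log\hat x(y')\rangle\ge\|d\|_1^2\ge\|d\|^2/L,$$
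which proves (14).

Finally, define
$$E=\Psi(y-A\theta)-\Phi(y)=\langle\hat x,\log(\hat x/x)\rangle\ge0.\tag{16}$$
By convexity and (13), $E\le\|m\|\,\|\theta-\hat\theta\|\le L\|m\|(1+\|y\|+E)$. If $L\|m\|\le1/2$, then $E\le2L\|m\|(1+\|y\|)$, and (15) follows from (12) and $\|x-\hat x\|_1^2\le2E$. Otherwise it follows from (12) and $\|x-\hat x\|_1\le2$. ∎

The second bound in (14) is the key to the dynamics. The map $\nabla\Psi$ is not Lipschitz uniformly in $N$, but it becomes so once the traits are balanced.

**Proposition 2.** *Let $y_i=y_i(0)+Y_i$ and $y_i'=y_i(0)+Y_i'$, where the $(Y_i,Y_i')$ are independent copies of $(Y,Y')$, independent of $\xi$ and $y(0)$. Then the empirical law of $(Y_i,\hat x_i(y),\hat x_i(y'))$ converges to the law of $(Y,\mathsf x,\mathsf x')$. In particular $\langle\hat x(y),\hat x(y')\rangle\to\mathcal F(Y,Y')$.*

*Proof.* By (10), $w^{k+1}/\langle1,w^{k+1}\rangle$ has the form $\nabla\Psi(\tilde y-A\theta)$ with $\tilde y=y+w^k-w^{k+1}$. By (11), (14) and (15), its distance from $\hat x(y)$ tends to zero as $N\to\infty$ and then $k\to\infty$. The same holds with primes, and state evolution gives the joint law. ∎

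## 4. A closed equation for the correlation function

Fix $\nu,\kappa\ge0$, and scale noise and dilution with a small parameter $\delta$:
$$\sigma^2=\nu\delta,\qquad a(1-c)/c=\kappa\delta^2.\tag{17}$$
For a covariance kernel $R$, let $\mathcal F[R](s,s')$ be $\mathcal F$ evaluated at the covariance matrix of the times $s$ and $s'$. Write $C(t,t')=\langle x(t),x(t')\rangle$.

**Theorem 1.** *There is exactly one continuous covariance kernel $R$ on $[0,\infty)^2$ with*
$$R(s,s')=\nu\min(s,s')+\kappa\int_0^s\!\!\int_0^{s'}Q(s_1,s_2)\,ds_2\,ds_1,\qquad Q=\mathcal F[R].\tag{18}$$
*Assume (2) and (17). For every $S$ there is an $L$ such that, for each sufficiently small $\delta$, w.h.p.*
$$\int_0^S\!\!\int_0^S\big|C(s/\delta,s'/\delta)-Q(s,s')\big|\,ds\,ds'\le L\delta^{1/4}.$$

Equation (18) contains neither a response function nor an average over paths. The proof occupies the rest of this section, and constants may depend on $S,\nu,\kappa$.

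### 4.1. The limiting equation

Take a separable Hilbert space containing a curve $b_s$ with $b_s\cdot b_{s'}=\min(s,s')$, whose span has infinite codimension. For two vectors of this space, define $\mathcal F(Y,Y')$ through their Gram matrix. By Propositions 1 and 2, $\mathcal F$ is bounded, $\mathcal F-1$ is a positive semi-definite kernel, and
$$\mathcal F(Y,Y)+\mathcal F(Y',Y')-2\mathcal F(Y,Y')\le L|Y-Y'|^2.$$
There is therefore a bounded Lipschitz map $\Pi$, with values orthogonal to all $b_s$, such that $\Pi(Y)\cdot\Pi(Y')=\mathcal F(Y,Y')$. The equation
$$Y_s=\sqrt\nu\,b_s+\sqrt\kappa\int_0^s\Pi(Y_{s'})\,ds'\tag{19}$$
has a unique solution, whose Gram kernel solves (18).

Apply Euler's scheme to (19), with step $h$ and with $\nu$ replaced by $\nu+h$. Its error on $[0,S]$ is at most $L\sqrt h$. Its Gram matrix is determined recursively by
$$R^h_{kl}=(\nu+h)h\min(k,l)+\kappa h^2\sum_{k'<k,\;l'<l}Q^h_{k'l'},\qquad Q^h=\mathcal F[R^h].\tag{20}$$
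Hence the Gram kernel of (19) does not depend on the choice of $\Pi$, and $Q^h$ approximates $Q$ to within $L\sqrt h$.

Let $R'$ be any solution of (18). Choose a curve $v_s$ orthogonal to $b$, with Gram kernel $\mathcal F[R']$, leaving an infinite-dimensional complement. Then $Y'_s=\sqrt\nu\,b_s+\sqrt\kappa\int_0^sv$ has Gram kernel $R'$. The assignment $\Pi(Y'_s)\mapsto v_s$ therefore extends to a linear isometry $O$ with values orthogonal to $b$. So $Y'$ solves (19) for the map $O\Pi$, and $R'=R$.

### 4.2. Elimination of the fast variables

We first record some properties of the couplings. Let $\Xi_{ij}=H_{ij}^2-P/N^2$ for $i\neq j$, and $\Xi_{ii}=0$. W.h.p.
$$\max_{i\ne j}H_{ij}^2\le\frac{L\log N}{N},\qquad\max_j\sum_{i\ne j}H_{ij}^4\le\frac LN,\qquad\|\Xi\|\le N^{-1/5}.\tag{21}$$
The first bound is Hoeffding's inequality. For the second, the variables $N^2H_{ij}^4$ at fixed $j$ are independent with bounded moments, so a fourth-moment estimate and a union bound suffice. The third follows from $\mathbb E\operatorname{tr}\Xi^4=O(1/N)$. Indeed a term with four distinct indices has mean $16\binom P2N^{-8}$, and the other $O(N^3)$ terms have mean $O(N^{-4})$.

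Put $X=D/\delta$. Given $\xi$, its entries are independent and centred, with variance $(\kappa/a)H_{ij}^2$ off the diagonal. For such a matrix, with row and column variance sums at most $v^2$ and entries bounded by $v_*$, one has $\mathbb P(\|X\|>Lv+1)\le2Ne^{-1/(Lv_*^2)}$ [25, Corollary 3.12 and Remark 3.13]. On the event (21) it follows that $\|X\|\le L$, except with probability smaller than any power of $N$.

**Lemma 1.** *Assume either (17) with $\delta$ small, or $c=1$ with any $\sigma$. For each fixed $T$, w.h.p. $E(0)\le L$ and, for all $t_0\le t_1\le T$,*
$$\tfrac12\int_{t_0}^{t_1}\|m\|^2dt\le E(t_0)+1+\big(L\|D\|+\tfrac12\sigma^2\big)(t_1-t_0).$$

*Proof.* The bound on $E(0)$ follows from the law of large numbers. Apply Itô's formula to (16) along (4). The Laplacian of $\Psi$ is at most one and $\Phi$ is convex, so
$$dE\le\big[-\|m\|^2-\langle x-\hat x,Dx\rangle+\tfrac12\sigma^2\big]dt+dM,\qquad dM=-\sigma\langle x-\hat x,dB\rangle.$$
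By (12), $\|x\|\le L(1+\|m\|)$. For small $\|D\|$ the drift is therefore at most $-\frac12\|m\|^2+L\|D\|+\frac12\sigma^2$. Averaging over the noise bounds $\mathbb E\int_0^T\|m\|^2dt$ uniformly in $N$. The quadratic variation of $M$ then has mean $O(1/N)$, so $\sup_{t\le T}|M_t|\le1/2$ w.h.p. ∎

Now use the slow time $s=\delta t$ and the Brownian motion $\tilde B_s=\sqrt\delta B_{s/\delta}$. Lemma 1 gives $\int_0^S\|m\|^2ds\le L\delta$. It follows from (4) that $\sup_{s\le S}\|y\|\le L$, and then from (15) that
$$\int_0^S\|x-\hat x(y)\|^2ds\le L\sqrt\delta.$$
Define a discrete dynamics by $y^0=y(0)$ and
$$x^k=\hat x(y^k),\qquad y^{k+1}=y^k-hU^k,\qquad U^k=Xx^k+\frac{\sqrt{\nu+h}}h\big(\tilde B_{(k+1)h}-\tilde B_{kh}\big).$$
By (14) and Gronwall's inequality, w.h.p.
$$\int_0^S\|x(s/\delta)-x^{\lfloor s/h\rfloor}\|\,ds\le L(\delta^{1/4}+h^{1/2}).\tag{22}$$

### 4.3. Average over the dilution

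The matrix $X$ depends on the traits, and so does the map $\hat x$. We show that the fields $U^k$ may nevertheless be replaced by Gaussian fields independent of the traits. The argument uses the factorisation of the path density over rows, as in [23, 24].

Let $\varphi_n$ be the centred Gaussian density with covariance matrix $\kappa Q^h+h^{-1}(\nu+h)I$, restricted to the indices $0,\dots,n$.

**Lemma 2.** *For fixed $\delta,h,n$, the vectors $U^0,\dots,U^n$ can be coupled to vectors $\bar U^0,\dots,\bar U^n$ so that $\|U^k-\bar U^k\|\to0$ in probability. The rows $(\bar U_i^k)_{k\le n}$ are independent with density $\varphi_n$, and are independent of $\xi$ and $y(0)$.*

*Proof.* We condition on $\xi$ satisfying (21) and Proposition 1. Constants $L'$ may depend on $\delta,h,n$. Write $X_i$ for row $i$ of $X$, $U_i=(U_i^k)_{k\le n}$, and $\mathcal V_i(x)=\sum_{j\ne i}H_{ij}^2x_j^2$. By Cauchy–Schwarz and (21),
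$$N^{-1}\sum_i\mathcal V_i(x)^2\le L\|x\|^4.\tag{23}$$

*Fourth moments.* Let $x^{k,i}$ be the iterates obtained when $X_i$ is replaced by zero, and put $\psi_i=\sum_{k\le n}|X_i\cdot x^{k,i}|$. When $\|X\|\le L$, (14) gives $|x^k-x^{k,i}|\le L'\sum_{l<k}|X_i\cdot x^l|$. Since $|X_i|\le L$, induction yields
$$|X_i\cdot x^k|+|x^k-x^{k,i}|\le L'\psi_i.$$
The vector $x^{k,i}$ is independent of $X_i$, so
$$\mathbb E\psi_i^4\le L'\sum_k\mathbb E\,\mathcal V_i(x^{k,i})^2\le L'\log^2N.$$
Insert $\mathcal V_i(x^{k,i})\le2\mathcal V_i(x^k)+L'\psi_i^2N^{-1}\log N$ into the middle expression and use (23). The event $\|X\|>L$ contributes negligibly. We obtain
$$N^{-1}\sum_i\mathbb E|U_i|^4\le L'.\tag{24}$$

*The density.* Given $\xi$ and $y(0)$, each $x^k$ is a function of $U^0,\dots,U^{k-1}$. Given also $X$, the density of $(U^0,\dots,U^n)$ is a product over $i$ and $k$ of Gaussian factors centred at $X_i\cdot x^k$. Averaging over the independent rows of $X$ gives $\prod_ip_i(U_i)$. Here $p_i$ is the law of $(X_i\cdot x^k)_{k\le n}$ *with the $x^k$ held fixed*, convolved with the density of the noise increments. In particular $p_i\le L'$.

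*Induction on $n$.* Assume the lemma for $n-1$; for $n=0$ nothing is assumed. By (14), (20) and Proposition 2, for $k,l\le n$ we have $\langle x^k,x^l\rangle\to Q^h_{kl}$, and the empirical law of $x^k$ converges in $W_2$.

Truncate to $\tilde x^k=\min(x^k,\Lambda)$. By (23), this changes the law of $(X_i\cdot x^k)_k$ by at most $L'\sum_k\|x^k-\tilde x^k\|$ in the bounded Lipschitz distance, on average over $i$. This is small for large $\Lambda$. The summands $X_{ij}\tilde x_j^k$ are uniformly $o(1)$, so Lindeberg's theorem applies uniformly in $i$. By the last bound in (21), the covariances of the truncated sums are $\kappa\langle\tilde x^k,\tilde x^l\rangle+o(1)$, in mean square over $i$. The noise density is bounded and Lipschitz, so we conclude that
$$N^{-1}\sum_i\sup|p_i-\varphi_n|\to0\tag{25}$$
in probability, and hence in mean.

The relative entropy of $(U^0,\dots,U^n)$ with respect to $\varphi_n^{\otimes N}$, conditional on $\xi$ and $y(0)$, has mean $\mathbb E\sum_i\log[p_i(U_i)/\varphi_n(U_i)]$. By (25), the terms with $|U_i|\le\Lambda$ contribute at most $o(N)$. Each remaining term is at most $L'(1+|U_i|^2)$, so by (24) these contribute at most $L'N/\Lambda^2$. The mean relative entropy is therefore $o(N)$.

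Talagrand's inequality [26] bounds the squared Euclidean $W_2$ distance from a Gaussian measure by twice its largest covariance eigenvalue times the relative entropy. This supplies the coupling. ∎

By Lemma 2, (14) and Proposition 2, $\langle x^k,x^l\rangle\to Q^h_{kl}$ for all $k,l\le S/h$. Taking $h=\sqrt\delta$ in (22) completes the proof of Theorem 1. ∎

## 5. Ageing

### 5.1. The scaling function

For standard Gaussian variables $z,z'$ with correlation $r$, let
$$F(r)=\mathbb E(\Delta+z)_+(\Delta+z')_+.$$
Then $F'(r)=\mathbb P(z>-\Delta,\,z'>-\Delta)<a$ for $r<1$. Thus $r-F(r)/a$ increases strictly from $-1$ to $\beta^2$ on $[-1,1]$. For $\rho\in[-1,1]$ we define $r=r(\rho)$ and $\mathcal C(\rho)$ by
$$r-\frac{F(r)}a=\beta^2\rho,\qquad\mathcal C(\rho)=\frac{F(r)}{f_1^2}.\tag{26}$$
The function $\mathcal C$ is continuous and non-negative. It attains its maximum $q_\infty=f_2/f_1^2$ only at $\rho=1$.

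**Lemma 3.** *Let the variances of $Y$ and $Y'$ tend to infinity and their correlation coefficient to $\rho$. Then the law of $(\mathsf x,\mathsf x')$ converges in $W_2$ to that of*
$$\big((\Delta+z)_+,\,(\Delta+z')_+\big)/f_1,\qquad\mathbb Ezz'=r(\rho).\tag{27}$$
*In particular $\mathcal F(Y,Y')\to\mathcal C(\rho)$. Also $\mathbb E\,\mathsf xY/(\mathbb EY^2)^{1/2}\to-\Delta/\beta$. As $\rho\to1$,*
$$q_\infty-\mathcal C(\rho)\sim\frac a{f_1^2}\left[\frac{3\pi a\beta^2e^{\Delta^2/2}}{\sqrt2}\,(1-\rho)\right]^{2/3}.\tag{28}$$

*Proof.* By (6) and (7), $\tau/V\to f_2/a$, and so $\mathbb EY^2/V\to\beta^2$. By (8), every limit point $r$ of $\mathbb Ezz'=(\mathbb EYY'+\mathbb E\eta\eta')/\sqrt{VV'}$ satisfies $r=\beta^2\rho+F(r)/a$. This proves (27).

The correlation of $Y$ with $z$ tends to $\beta$. The second limit is therefore $\beta a/f_1$, which equals $-\Delta/\beta$ by (5).

Finally $F''(r)=e^{-\Delta^2/(1+r)}/(2\pi\sqrt{1-r^2})$, so
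$$a-F'(r)\sim\frac{e^{-\Delta^2/2}}{2\pi}\sqrt{2(1-r)}.$$
Now (28) follows from $a\beta^2(1-\rho)=\int_r^1(a-F')$ and $F(1)-F(r)\sim a(1-r)$. ∎

For $\kappa=0$ and $\nu>0$, equation (18) gives $R=\nu\min(s,s')$. Hence $Q(\gamma s,s)\to\mathcal C(\sqrt\gamma)$ as $s\to\infty$, for $0<\gamma\le1$. We show next that this scaling function is not restricted to weak noise.

### 5.2. Effects of noise

Strong noise makes the concentrations fluctuate rapidly. We therefore consider the averages
$$\bar x(t)=\frac1{\varepsilon t}\int_t^{(1+\varepsilon)t}x(t')\,dt'.$$

**Theorem 2.** *Assume (2), with $c=1$ and any fixed $\sigma>0$. Let $N\to\infty$, then $t\to\infty$, then $\varepsilon\to0$. For every $\gamma\in(0,1]$, the empirical law of $(\bar x_i(\gamma t),\bar x_i(t))$ converges to the law (27) with $\rho=\sqrt\gamma$. In particular*
$$\langle\bar x(\gamma t),\bar x(t)\rangle\to\mathcal C(\sqrt\gamma)\quad\text{in probability}.$$
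*Moreover $\|\bar x(t)-x^*(t)\|\to0$ in probability, where $x^*(t)$ is any minimiser of $B_t\cdot x$ over $K$.*

The averaged community thus follows a linear programme whose cost is the accumulated noise. The limit depends neither on $\sigma$ nor on the initial distribution. In the limiting law a fraction $a$ of the species has positive concentration, one species for each trait. The fraction present at time $\gamma t$ and absent at time $t$ is $a-F'(r)$, which is of order $(1-\gamma)^{1/3}$ as $\gamma\to1$.

The proof needs to know that nearly optimal, nearly balanced communities are close to each other. We use Gordon's lower bound in the form proved for sign matrices by Oymak and Tropp [27, Theorems II and 9.1]; this bound does not require convexity. Let $\mathcal T\subset\mathbb R^N$ be closed, independent of $\xi$, and bounded in $\|\cdot\|$ uniformly in $N$. Let $g'$ be a standard Gaussian vector. Then, for fixed $b>0$,
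$$\mathbb E_{g'}\min_{x\in\mathcal T}\big(\sqrt a\|x\|-\langle g',x\rangle\big)\ge b\quad\Longrightarrow\quad\min_{x\in\mathcal T}\|A^Tx\|\ge b/2\ \text{ w.h.p.}\tag{29}$$

**Lemma 4.** *Let $g$ be a standard Gaussian vector independent of $\xi$. For each $\varepsilon_1>0$ there is an $\varepsilon_2>0$ such that w.h.p. the set*
$$\mathcal O=\{x\in\Sigma:\ \|A^Tx\|\le\varepsilon_2,\ \langle g,x\rangle\ge-\Delta/\beta-\varepsilon_2\}$$
*has squared diameter at most $8\varepsilon_1$.*

*Proof.* By (12), $\|x\|\le L$ on $\mathcal O$ if $\varepsilon_2\le1$. Let $\mathcal T$ consist of the $x\in\Sigma$ with
$$\|x\|\le L,\qquad\langle g,x\rangle\ge-\Delta/\beta-\varepsilon_2,\qquad\big|\|x\|^2-q_\infty\big|\ge\varepsilon_1.$$
Put $\beta'=\sqrt{f_2/a}$ and $v=\Delta+\beta g+\beta'g'$. Then $\|v_+\|^2\to f_2$ and $\langle1,v_+\rangle\to f_1$. Uniformly on $\mathcal T$,
$$\begin{aligned}\beta'\big(\sqrt a\|x\|-\langle g',x\rangle\big)&=\sqrt{f_2}\,\|x\|-\langle v,x\rangle+\Delta+\beta\langle g,x\rangle\\&\ge\tfrac12\|v_+\|\,\|x\|\,\Big\|\frac x{\|x\|}-\frac{v_+}{\|v_+\|}\Big\|^2-\varepsilon_2-o(1)\\&\ge\tfrac12\sqrt{f_2}\,\big(\|x\|^{-1}-q_\infty^{-1/2}\big)^2-\varepsilon_2-o(1).\end{aligned}$$
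The last step projects onto the constant vector and uses $\|x\|\ge1$. The errors tend to zero in mean.

Hence, w.h.p. over $g$, the hypothesis of (29) holds with some $b=b(\varepsilon_1)>0$ for all small $\varepsilon_2$. Taking also $\varepsilon_2<b/2$, we find $\mathcal O\cap\mathcal T=\emptyset$. So $\|x\|^2$ is within $\varepsilon_1$ of $q_\infty$ throughout the convex set $\mathcal O$. The parallelogram law bounds its diameter. ∎

*Proof of Theorem 2.* Constants may now depend on $\sigma$. Let $\varepsilon<1/2$, and let $t$ be large in terms of $\varepsilon$. All statements hold w.h.p.

On $[0,3t]$ we have $\|y\|\le L\sqrt t$. By Lemma 1 and (12), on any subinterval
$$\int_{t_0}^{t_1}\|x\|^2dt'\le L\big(E(t_0)+1+t_1-t_0\big).\tag{30}$$
By (3) and (4),
$$\frac d{dt'}\frac{\|\theta\|^2}2=\langle x,A\theta\rangle\le\langle x,y\rangle-\Psi(y-A\theta).\tag{31}$$
Integrating (31) from zero and using (13) and (30) gives $\int_0^{3t}\|\theta\|\,dt'\le Lt^{3/2}$.

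We can therefore find times
$$t_0\in[(1-\varepsilon^2)t,\,t],\qquad t_1\in[(1+\varepsilon)t,\,(1+\varepsilon+\varepsilon^2)t]$$
at both of which $\|x\|+\|\theta\|/\sqrt t\le L\varepsilon^{-2}$. By (3), $\Psi(y-A\theta)\le\|x\|(\|y\|+2\|\theta\|)$, so $E(t_0)\le L\varepsilon^{-4}\sqrt t$. Equation (30) now gives
$$\int_{t_0}^{t_1}\|x\|^2dt'\le L\varepsilon t.\tag{32}$$
Let $\tilde x$ be the average of $x$ over $[t_0,t_1]$. By (32) and Cauchy–Schwarz, $\|\tilde x-\bar x(t)\|\le L\sqrt\varepsilon$. This average is nearly balanced:
$$\|A^T\tilde x\|=\frac{\|\theta(t_1)-\theta(t_0)\|}{t_1-t_0}\le L\varepsilon^{-3}t^{-1/2}.$$

It is also nearly optimal. Put $p=\hat x(y(t))\in K$ and $g=-B_t/\sqrt t$. By (3), $\Psi(y-A\theta)\ge\langle p,y\rangle-L$ at all times. Integrating (31) over $[t_0,t_1]$ therefore gives
$$\int_{t_0}^{t_1}\langle x-p,y\rangle\,dt'\ge-L\varepsilon^{-4}t.$$
On this interval $\|y-\sigma\sqrt t\,g\|\le L\sqrt{\varepsilon t}$. With (32) we obtain
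$$\langle\tilde x-p,g\rangle\ge-L\sqrt\varepsilon-L\varepsilon^{-5}t^{-1/2}.$$

By Proposition 2 and Lemma 3, $\langle p,g\rangle\to-\Delta/\beta$. For any fixed $\varepsilon_2$, the three points $\tilde x$, $p$ and $x^*(t)$ thus lie in $\mathcal O$ once $\varepsilon$ is small and $t$ is large. By Lemma 4, the distances between $\bar x(t)$, $\hat x(y(t))$ and $x^*(t)$ tend to zero.

The same holds at time $\gamma t$. The correlation coefficient of $B_{\gamma t}$ and $B_t$ is $\sqrt\gamma$, so Proposition 2 and Lemma 3 give the joint law. ∎

### 5.3. Effects of dilution

With dilution the field $y$ is generated by the community itself. It could conceivably grow in a fixed direction, in which case the community would freeze. The next theorem excludes this, also in the deterministic case $\nu=0$.

**Theorem 3.** *Let $Q$ be the weak-dilution limit of Theorem 1, with $\kappa>0$ and $\nu\ge0$. Then $Q(s,s)\to q_\infty$ as $s\to\infty$. There are $b_1,b_2,\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0)$ and all sufficiently large $s$,*
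$$b_1\varepsilon^{4/3}\le q_\infty-Q\big(s,(1+\varepsilon)s\big)\le b_2\varepsilon^{4/3}.$$

*Proof.* Since $\mathcal F-1$ is positive semi-definite, $R(s,s)\ge\kappa s^2$. Lemma 3 gives the first claim.

*Scaling limits.* By (19), the curves $s\mapsto Y_{Ts}/(\sqrt\kappa T)$ are uniformly Lipschitz, up to a term which vanishes as $T\to\infty$. The locally uniform limit points of $R(Ts,Ts')/(\kappa T^2)$ therefore form a non-empty compact set $\mathcal L$. By Lemma 3 and dominated convergence, each $\tilde R\in\mathcal L$ satisfies $\tilde R(s,s)\ge s^2$ and
$$\tilde R(s,s')=\int_0^s\!\!\int_0^{s'}\mathcal C(\rho(s_1,s_2))\,ds_2\,ds_1,\qquad\rho(s,s')=\frac{\tilde R(s,s')}{\sqrt{\tilde R(s,s)\tilde R(s',s')}}.\tag{33}$$

*No limit is frozen.* Suppose that $\rho\equiv1$ on $(0,1]^2$ for the limit along a sequence $T_n$. Then $\tilde R(1,1)=q_\infty$. We compare with a correlated copy of the disorder, in the manner of overlap-gap arguments [28].

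Choose two maps $\Pi,\Pi'$ as in section 4.1, with orthogonal ranges. For $\vartheta\in[0,1]$, let $Y^\vartheta$ solve (19) with the map $\vartheta\Pi+\sqrt{1-\vartheta^2}\,\Pi'$. It has the same Gram kernel $R$ as $Y=Y^1$, depends continuously on $\vartheta$, and satisfies
$$Y_T\cdot Y_T^\vartheta=\nu T+\kappa\vartheta\int_0^T\!\!\int_0^T\mathcal F(Y_s,Y^\vartheta_{s'})\,ds\,ds'.\tag{34}$$

By the cusp (28), there is a $\rho_0\in(0,1)$ with $\mathcal C(\rho_0)<\rho_0q_\infty$. The cosine of the angle between $Y_{T_n}$ and $Y_{T_n}^\vartheta$ equals one at $\vartheta=1$, and tends to zero with $n$ at $\vartheta=0$. So we can choose $\vartheta_n$ to make it equal to $\rho_0$.

Both curves have asymptotically constant direction. Hence the cosine between $Y_{sT_n}$ and $Y^{\vartheta_n}_{s'T_n}$ tends to $\rho_0$ for all $s,s'\in(0,1]$. Dividing (34) by $\kappa T_n^2$ and using Lemma 3 gives $\rho_0q_\infty\le\mathcal C(\rho_0)$, a contradiction.

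*The angular speed is bounded below.* Represent $\tilde R\in\mathcal L$ as the Gram kernel of a curve $w_s=\int_0^sv$, with $v_s\cdot v_{s'}=\mathcal C(\rho(s,s'))$. The kernel $\mathcal C(\rho)-1$ is positive semi-definite, so we may arrange that $v_s\cdot e=1$ for all $s$ and a fixed unit vector $e$. The angular speed $\Omega$ of $w_s$ at $s=1$ is given by
$$\Omega^2=\frac{q_\infty}{\tilde R(1,1)}-\frac1{\tilde R(1,1)^2}\Big(\int_0^1\mathcal C(\rho(1,s))\,ds\Big)^2.$$
This is a continuous function on $\mathcal L$.

If $\Omega=0$, then $v_1$ is parallel to $w_1$. Since $v_1\cdot e=w_1\cdot e=1$, the two vectors are equal. Thus $q_\infty=v_1\cdot w_1=\int_0^1\mathcal C(\rho(1,s))\,ds$, which forces $\rho\equiv1$ on $(0,1]^2$. This has been excluded. By compactness, $\Omega$ lies between two positive constants on $\mathcal L$.

*The exponent.* As $s\to1$, we have $|v_s-v_1|^2=2[q_\infty-\mathcal C(\rho(1,s))]\to0$ uniformly on $\mathcal L$. Hence
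$$1-\rho(1,1+\varepsilon)=\tfrac12\Omega^2\varepsilon^2+o(\varepsilon^2),$$
again uniformly. Every limit point of $Q(s,(1+\varepsilon)s)$ as $s\to\infty$ equals $\mathcal C(\rho(1,1+\varepsilon))$ for some element of $\mathcal L$. The theorem now follows from (28). ∎

## 6. Concluding remarks

We have studied Hebbian replicators with fewer than $N/2$ traits on the line where the integrated response of the fixed-point theory diverges. The traits keep the slow part of the community near a polytope. Weak noise and weak, fully asymmetric dilution act on it through a Gaussian field, whose covariance obeys a closed equation. This field grows without bound, and the composition of the community is renewed on a time scale proportional to its age.

Both exponents come from the cusp (28). Noise changes the direction of the field diffusively, so that $1-\rho$ is linear in the relative time lag, and the exponent is $2/3$. Dilution turns the field at a finite angular speed, so that $1-\rho$ is quadratic, and the exponent is $4/3$.

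Several questions remain open. Theorem 3 takes the dilution to zero before the age to infinity, and says nothing about infinite times at fixed $c<1$. We have also not shown that the set $\mathcal L$ is a single point. If it is, then $\tilde R(s,s')=ss'k(\log(s/s'))$, and (33) reduces to the Newtonian equation $k''=k-\mathcal C(k/k(0))$, of the type met in [12, 14]. Finally, partially symmetric dilution, or a displacement of order $\delta$ from the line, adds a self-reaction to the slow dynamics. It would be interesting to know how the ageing found here then crosses over to the behaviour of the adjacent phases.
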